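# A Short Proof of the $\Omega(d/T)$ Lower Bound for Square Loss with a Singular Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the minimax lower bound in the errata of Mahdavi, Zhang and Jin. For linear regression with standard Gaussian noise in dimension $d\ge2$, an explicit singular second-moment matrix, and any domain containing the centered ball of radius $\frac12\sqrt{d/T}$, every estimator based on $T$ samples has worst-case expected excess risk at least $d/(16T)$. The proof rests on one Gaussian integral and the inequalities $\cosh a\le e^{a^2/2}$ and $1+z\le e^z$.

## 1 Statement of the Lower Bound

We work in the model of Mahdavi et al. (2015b), which corrects the lower bound of Mahdavi et al. (2015a). The input $X\in\mathbb R^d$ has a known distribution $P_X$ with finite second moments, and $C=\mathrm E[XX^\top]\neq0$. The response is $Y=X^\top\mathbf w_*+\xi$, where $\mathbf w_*\in\mathcal W\subseteq\mathbb R^d$ is unknown and $\xi\sim\mathcal N(0,1)$ is independent of $X$. For the risk $\mathcal L(\mathbf w)=\mathrm E[(Y-X^\top\mathbf w)^2]$, expanding the square gives $\mathcal L(\mathbf w)-\mathcal L(\mathbf w_*)=\|\mathbf w-\mathbf w_*\|_C^2$, where $\|\mathbf z\|_C^2=\mathbf z^\top C\mathbf z$. The minimax excess risk is therefore

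$$\mathfrak M_T=\inf_{\widehat{\mathbf w}}\sup_{\mathbf w_*\in\mathcal W}\mathrm E\|\widehat{\mathbf w}-\mathbf w_*\|_C^2,$$

where $\widehat{\mathbf w}$ ranges over all $\mathbb R^d$-valued estimators based on $T\geq1$ i.i.d. samples $(X_t,Y_t)$. Define

$$\mathcal V_k=\{\mathbf v\in\{-1,0,1\}^d:\|\mathbf v\|_0=k\},\qquad \mu_k=\min\{\|\mathbf z\|_C:\|\mathbf z\|_2=1,\ \|\mathbf z\|_0\le k\}.$$

**Theorem 1.**

*(a) Let $1\le k\le d$ and $\varepsilon>0$, and suppose $\varepsilon\mathcal V_k\subseteq\mathcal W$. Then, for every $P_X$ as above,*

$$\mathfrak M_T\ \ge\ k\varepsilon^2\mu_k^2\left(1-\frac{T\varepsilon^2\operatorname{tr}(C)}{d}\right).\tag{1}$$

*(b) For every $d\ge2$ there is a singular positive semidefinite matrix $C$ with $\operatorname{tr}(C)=d$ such that*

$$\mathfrak M_T\ \ge\ \frac{d}{16T}$$

*whenever $\mathrm E[XX^\top]=C$ and $\mathcal W$ contains the centered Euclidean ball of radius $\frac12\sqrt{d/T}$.*

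Part (a) contains the bound of the errata. That bound has $k=c_1d$ and $\mu=\mu_{2k}\le\mu_k$, assumes $\varepsilon_0\mathcal V_k\subseteq\mathcal W$, and reads

$$\mathfrak M_T\ \ge\ \frac12c_2d\,\varepsilon_0^2\mu^2=\frac{c_2c_3d}{4Tc_1}\cdot\frac{d\mu^2}{\operatorname{tr}(C)},\qquad \varepsilon_0^2=\frac{c_3d}{2Tc_1\operatorname{tr}(C)},\tag{2}$$

for large $d$ and suitable constants $0<c_2<c_1$ and $c_3>0$. Putting $\varepsilon=\varepsilon_0$ in (1) proves (2) for all $c_2,c_3\le c_1$, without requiring $d$ to be large. Part (b) is the conclusion drawn in the errata, that the rate $d/T$ is unavoidable for an objective that is not strongly convex.

Several other proofs of the rate $d/T$ are known.

- The errata combines the distance-based Fano inequality (Duchi and Wainwright, 2013), a count of Hamming neighborhoods, a mutual information bound, and a theorem on random matrices (Mendelson et al., 2008). Tsybakov (2003) had obtained the rate for linear aggregation, also by reduction to testing.
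- Shamir (2015) treats bounded responses and inputs drawn from the standard basis. He uses the random signs of Assouad (1983), reduces to one test per coordinate, and applies Pinsker's inequality, the chain rule and the convexity of relative entropy.
- Mourtada (2022) finds the exact minimax risk for $\mathcal W=\mathbb R^d$ from a limit of Gaussian priors. These priors are not supported in a bounded domain.
- The van Trees inequality (Gill and Levit, 1995; Young, 2026) handles bounded domains through integration by parts and Fisher information. It needs a prior with a density, so it does not apply directly to the finite set $\varepsilon\mathcal V_k$.

We keep Assouad's random signs, but bound the squared error of all coordinates at once. No test, packing, divergence, posterior or derivative is needed, and no outside theorem is invoked.

The closest earlier argument is the mutual information method (Polyanskiy and Wu, 2025; see also Zhang, 2006). Lemma 1 below can be assembled from two known bounds on the mutual information $I$ between the signs and the data. First, the decrease in squared error is at most $2I$. This is a subgaussian inequality of the kind proved by Russo and Zou (2016), and a version for posterior means is used in arXiv:2612.31552. Second, $2I$ is at most the energy of the signal. The device of changing measure and then using convexity of the exponential is also classical: it underlies the Donsker–Varadhan formula (see Merhav, 2017, for its use in estimation). We therefore claim neither the rate nor these ingredients as new. Our simplification is to replace both information bounds by a single integral, and the random matrix by an explicit one.

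## 2 Proof of the Lower Bound

With no data, the best squared error for estimating $k$ random signs is $k$. The following lemma says that a noisy observation lowers this error by at most the energy of the signal.

**Lemma 1.** *Fix $A\in\mathbb R^{T\times k}$. Let $V$ be uniform on $\{-1,1\}^k$, let $\boldsymbol\xi\sim\mathcal N(0,I_T)$ be independent of $V$, and let $\mathbf Y=AV+\boldsymbol\xi$. Then every measurable $f:\mathbb R^T\to\mathbb R^k$ satisfies*

$$\mathrm E\|f(\mathbf Y)-V\|_2^2\ \ge\ k-\|A\|_F^2.$$

*Proof.* We may assume the left side is finite. Since $\mathrm E\|\mathbf Y\|_2^2-\mathrm E\|\boldsymbol\xi\|_2^2=\mathrm E\|AV\|_2^2=\|A\|_F^2$, the claim is that $\mathrm E[Z]\le0$, where

$$Z=\left(k-\|f(\mathbf Y)-V\|_2^2\right)-\left(\|\mathbf Y\|_2^2-\|\boldsymbol\xi\|_2^2\right).$$

The first bracket equals $2V^\top f(\mathbf Y)-\|f(\mathbf Y)\|_2^2$. Let $\varphi$ be the density of $\mathcal N(0,I_T)$. Given $V$, the density of $\mathbf Y$ is $\varphi(\mathbf y-AV)$, and multiplying it by $e^{-(\|\mathbf y\|_2^2-\|\mathbf y-AV\|_2^2)/2}$ gives $\varphi(\mathbf y)$, which does not depend on $V$. Hence

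$$\mathrm E\big[e^{Z/2}\big]=\int\varphi(\mathbf y)\,\mathrm E_V\Big[e^{V^\top f(\mathbf y)-\|f(\mathbf y)\|_2^2/2}\Big]d\mathbf y=\int\varphi(\mathbf y)\prod_{i=1}^k\frac{\cosh f_i(\mathbf y)}{e^{f_i(\mathbf y)^2/2}}\,d\mathbf y\ \le\ 1,$$

because $\cosh a\le e^{a^2/2}$. As $1+Z/2\le e^{Z/2}$, we get $\mathrm E[Z]\le0$. $\square$

*Proof of Theorem 1(a).* We may assume $\mu_k>0$. Order the coordinates so that $C_{11}\le\dots\le C_{dd}$, and identify $\mathbb R^k$ with the span of the first $k$ of them. Draw $\mathbf w_*=\varepsilon V\in\mathcal W$, with $V$ uniform on $\{-1,1\}^k$ and independent of the inputs and the noise. The vector of responses is then $AV+\boldsymbol\xi$, where $A_{ti}=\varepsilon(X_t)_i$ for $i\le k$, and

$$\mathrm E\|A\|_F^2=T\varepsilon^2\sum_{i\le k}C_{ii}\ \le\ k\,\frac{T\varepsilon^2\operatorname{tr}(C)}{d}.$$

The form $\mathbf u^\top C\mathbf v$ is positive definite on $\mathbb R^k$, so it defines an orthogonal projection of $\mathbb R^d$ onto $\mathbb R^k$. Write $\varepsilon f$ for the projection of $\widehat{\mathbf w}$. By the Pythagorean theorem and the definition of $\mu_k$,

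$$\|\widehat{\mathbf w}-\mathbf w_*\|_C^2\ \ge\ \varepsilon^2\|f-V\|_C^2\ \ge\ \varepsilon^2\mu_k^2\|f-V\|_2^2.$$

Condition on the inputs and on any internal randomness of the estimator. Then $A$ is fixed and $f$ is a function of the responses, so Lemma 1 applies. Taking expectations gives

$$\mathrm E\|\widehat{\mathbf w}-\mathbf w_*\|_C^2\ \ge\ \varepsilon^2\mu_k^2\left(k-\mathrm E\|A\|_F^2\right).$$

The supremum over $\mathbf w_*\in\mathcal W$ is at least this average, which proves (1). $\square$

It remains to find a singular $C$ of trace $d$ for which $\mu_k$ is bounded away from zero. The usual centering matrix, rescaled, has this property. We write $\mathbf 1$ for the all-ones vector.

**Theorem 2.** *For $d\ge2$, the matrix $C=(dI-\mathbf 1\mathbf 1^\top)/(d-1)$ is positive semidefinite and singular, has trace $d$, and satisfies $\mu_k^2\ge(d-k)/(d-1)$ for $1\le k\le d$.*

*Proof.* The diagonal entries of $C$ equal $1$, and $C\mathbf 1=0$. If $\|\mathbf z\|_0\le k$, then $(\mathbf 1^\top\mathbf z)^2\le k\|\mathbf z\|_2^2$ by Cauchy–Schwarz, so $\mathbf z^\top C\mathbf z\ge\frac{d-k}{d-1}\|\mathbf z\|_2^2$. The case $k=d$ shows that $C$ is positive semidefinite. $\square$

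In particular, $\mu^2\ge1/2$ in (2) for every $c_1\le1/4$. This proves Theorem 1 of the errata with a threshold independent of $d$, whereas the random construction given there requires $c_1=O(1/\log d)$.

*Proof of Theorem 1(b).* Take this $C$, $k=\lfloor d/2\rfloor$ and $\varepsilon^2=1/(2T)$. The points of $\varepsilon\mathcal V_k$ have squared norm $k/(2T)\le d/(4T)$, so they lie in $\mathcal W$. Since $k(d-k)\ge(d^2-1)/4$, inequality (1) gives

$$\mathfrak M_T\ \ge\ \frac{k(d-k)}{4T(d-1)}\ \ge\ \frac{d+1}{16T}.\qquad\square$$

## 3 Remarks on the Lower Bound

The proof is complete at this point. We add two variations on the integral in Lemma 1.

**Remark 1 (small $c_1$).** The errata treats $c_1,c_2,c_3$ as constants, but its Fano argument permits $c_3/c_1$ to grow like $\log(1/c_1)$. For convex $\mathcal W$, our argument recovers this dependence as well, up to an absolute factor.

Let $V$ be uniform on all of $\mathcal V_k$, and set $p=k/d$ and $L=\log(1+1/p)$. Any $j$ given coordinates lie in the support of $V$ with probability at most $p^j$. Expanding the product in the nonnegative quantities $\cosh a_i-1$ therefore gives

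$$\mathrm E\big[e^{\mathbf a^\top V}\big]=\mathrm E\prod_{i:V_i\ne0}\cosh a_i\ \le\ \prod_{i=1}^d\big(1+p(\cosh a_i-1)\big)\ \le\ e^{\|\mathbf a\|_2^2/(2L)}.$$

The last step compares Taylor coefficients, using $pL^j/j!\le p(e^L-1)=1$ and $2^j(j!)^2\le(2j)!$ for $j\geq1$.

Now let $A$ have all $d$ columns, so that $\mathrm E_V\|AV\|_2^2=p\|A\|_F^2$, and multiply the first bracket of $Z$ by $L$. The proof of Lemma 1, with $\mathbf a=Lf(\mathbf y)$, gives $\mathrm E\|f-V\|_2^2\ge k-p\|A\|_F^2/L$. Take $\varepsilon f$ to be a point of $\varepsilon\mathcal V_k$ nearest to $\widehat{\mathbf w}$ in $\|\cdot\|_C$. The triangle inequality gives $\|\widehat{\mathbf w}-\varepsilon V\|_C\ge\frac12\varepsilon\mu_{2k}\|f-V\|_2$. Thus, whenever $\varepsilon\mathcal V_k\subseteq\mathcal W$,

$$\mathfrak M_T\ \ge\ \frac14k\varepsilon^2\mu_{2k}^2\left(1-\frac{T\varepsilon^2\operatorname{tr}(C)}{Ld}\right).$$

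Every $c_3$ allowed in the errata satisfies $c_3d\le\log|\mathcal V_k|\le k\log(2e/p)\le3kL$. If $\mathcal W$ is convex and contains the symmetric set $\varepsilon_0\mathcal V_k$, we may take $\varepsilon^2=\varepsilon_0^2/3$. This yields $\mathfrak M_T\ge c_1d\,\varepsilon_0^2\mu^2/24$, which is (2) up to a factor of $12$, uniformly in $c_1,c_2,c_3$.

**Remark 2 (bounded responses).** We used Gaussian noise to match the errata. However, the square loss has a uniform exp-concavity constant only when the residuals are bounded. The same proof covers such a setting.

Let $T\ge d\ge2$, $\varepsilon^2=1/(4T)$ and $\mathcal W=[-\varepsilon,\varepsilon]^d$. Take $X=\sqrt{d/2}\,(\mathbf e_i-\mathbf e_j)$ for a uniformly random pair $i\ne j$. Then $\mathrm E[XX^\top]$ is the matrix of Theorem 2, and $|X^\top\mathbf w|<1$ on $\mathcal W$. Let $Y\in\{-1,1\}$ have conditional mean $X^\top\mathbf w_*$. The excess risk is still $\|\mathbf w-\mathbf w_*\|_C^2$. The residuals are at most $2$ in absolute value, so the loss is $\frac18$-exp-concave on $\mathcal W$.

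In Lemma 1, write $\mathbf m=AV$. Replace $\varphi$ by the uniform distribution on $\{-1,1\}^T$, and replace the second bracket of $Z$ by $2\sum_t\log(1+m_tY_t)$. The proof of $\mathrm E[e^{Z/2}]\le1$ is unchanged, and the new bracket has mean at most $2\sum_t\mathrm E[m_tY_t]=2\|A\|_F^2$. Hence (1) holds with $2T$ in place of $T$ on the right side, and $k=\lfloor d/2\rfloor$ gives $\mathfrak M_T\ge d/(32T)$.
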